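\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{asmp}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sml}{S_{\mu,L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Post-Processing for Noisy Constant-Parameter\\ Gradient Methods in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aybat, Fallah, G\"urb\"uzbalaban and Ozdaglar showed that gradient descent (GD) and the accelerated gradient (AG) method trade convergence rate against robustness to gradient noise. On quadratics, averaging the iterates removes this trade-off. We ask how much of it can be removed on $L$-smooth, $\mu$-strongly convex functions by an arbitrary output rule, which sees the whole run, including exact function values and gradients, but makes no new queries. We assume additive noise with i.i.d.\ coordinates of variance $\sigma^2$ and measure errors in units of $\sigma^2d$. The worst case over the function and the dimension $d$ is taken before the length of the run tends to infinity. In this regime, plain averaging is exactly minimax among all output rules, for every linear constant-parameter method that converges linearly and uniformly on the class. For GD we compute the minimax error in closed form, which also gives the exact worst-case bias of its stationary mean. For AG with their tuning and stepsize $\alpha\le1/L$, we determine the error up to a factor $1+\alpha L+o(1)$ as $\kappa=L/\mu\to\infty$. For $\kappa\ge4$, every linear constant-parameter method with rate $\rho$ on quadratics has minimax suboptimality at least $(1-\kappa^{-1/2})(1-4/\kappa)^2(1-\rho)/(8\mu)$, whatever its memory. For sub-Gaussian noise, the explicit lower bounds persist for runs of length exponential in $d$.
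\end{abstract}

\section{Introduction}
First-order methods are often run with constant parameters and noisy gradients. Their error then decreases linearly until it reaches a floor, and a user has to weigh the speed of the first phase against the height of the floor. Aybat, Fallah, G\"urb\"uzbalaban and Ozdaglar \cite{AFGO} made this a design problem. For noise with covariance $\sigma^2I_d$, they measure robustness by $\J=\limsup_k\E[f(x_k)-f^*]/\sigma^2$. For gradient descent (GD) and Nesterov's accelerated gradient (AG) method on $L$-smooth, $\mu$-strongly convex functions, they prove bounds of the form
\begin{equation}\label{eq:source}
\E[f(x_k)-f^*]\le \theta^{k}\psi_0+\sigma^2R,\qquad k\ge0,
\end{equation}
with $\theta<1$ and $R$ proportional to $d$. For a stepsize $\alpha\le1/L$ and $\kappa=L/\mu$, their constants are
\begin{equation}\label{eq:R}
R_{GD}=\frac{\kappa\alpha d}{2(2-\alpha\mu)},\qquad R_{AG}=\frac{\sqrt\alpha\,d}{2\sqrt\mu}(1+\alpha L).
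\end{equation}
They also show that GD with rate $\rho$ has $\J\ge(1-\rho^2)\sum_i1/(8\lambda_i)$ on a quadratic with Hessian eigenvalues $\lambda_i$.

These results concern the last iterate, but a user is free to report another point. On quadratics, a long moving average keeps the asymptotic rate and makes the floor as low as desired. Thus no argument confined to quadratics can show that the trade-off is unavoidable.

In this paper we determine how far the term $R$ in \eqref{eq:source} can be reduced by the choice of output. We allow any \emph{output rule} that processes the run without making new queries. Since \eqref{eq:source} holds for all $k$ and $d$ at once, we compare rules by their worst case over all dimensions, in units of $\sigma^2d$. The noise is assumed to have i.i.d.\ coordinates.

We begin with lower bounds built from quadratics. In high dimension, the noise keeps the queries out of a ball around the minimizer. We alter the function in two different ways, away from the region that the method visits, so that the run cannot tell the two apart (Theorem~\ref{thm:quad}). Harnack's inequality then relates the resulting error to the rate. For $\kappa\ge4$, any linear constant-parameter method with rate $\rho$ on quadratics, followed by any output rule, must have
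\begin{equation}\label{eq:introrate}
\frac Rd\ \ge\ \Big(1-\frac1{\sqrt\kappa}\Big)\Big(1-\frac4\kappa\Big)^2\,\frac{1-\rho}{8\mu}.
\end{equation}

We then identify the best output rule. For every linear method that converges linearly and uniformly on the class, the plain average of the queries is asymptotically minimax, with the exact constant, both in function value and in squared distance (Theorem~\ref{thm:main}). For GD with any $\alpha\in(0,2/L)$, the minimax suboptimality is
\[
\frac\alpha2\Big(1-\frac1{\sqrt\kappa}\Big)\frac{\sqrt{\kappa_\alpha}-1}{\sqrt{\kappa_\alpha}+1},
\qquad \kappa_\alpha\triangleq\kappa\,\frac{2-\alpha\mu}{2-\alpha L}.
\]
For $\alpha\le1/L$, this means that no output rule reduces the worst-case error of the last iterate by more than a fraction $3/\sqrt\kappa$. For AG with the tuning of \cite{AFGO}, averaging achieves $R_{AG}/2$, and no rule does better than $(1-4\kappa^{-1/4})R_{AG}/(2+2\alpha L)$. Hence $R_{AG}$ can be improved by a factor that tends to exactly two as $\alpha L\to0$ and $\kappa\to\infty$. Averaged AG is also within a factor $2(1+\alpha L)+o(1)$ of \eqref{eq:introrate} as $\kappa\to\infty$.

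The closest work on the trade-off is by Mohammadi, Razaviyayn and Jovanovi\'c \cite{MRJ1,MRJ2}, who bound the product of settling time and iterate variance from below for two-step momentum methods on quadratics. Van Scoy and Lessard \cite{VSL} design two-state methods and give numerical evidence that they are nearly Pareto optimal. These papers measure the error at the iterate or the query point, and their lower bounds on quadratics do not survive averaging.

Averaging goes back to Ruppert \cite{Rup} and Polyak and Juditsky \cite{PJ}. It is known to leave a bias when the stepsize is constant. Dieuleveut, Durmus and Bach \cite{DDB} show that this bias is $O(\alpha)$ for a fixed function with bounded higher derivatives, and they reduce it by Richardson--Romberg extrapolation. With less smoothness the bias is larger: see the piecewise quadratic examples of Glasgow, Yuan and Ma \cite{GYM} and the bias of order $\sqrt\alpha$ found by Zhang, Huo, Chen and Xie \cite{ZHCX}. Wu \cite{Wu} studies the stationary moments and bias of AG for fixed momentum and small stepsizes. Grimmer and Shen \cite{GS} find the exact worst case of the last iterate of stochastic GD on smooth convex functions in high dimension. Each of these results analyzes a particular output. To our knowledge, the lower bounds for all output rules, the exact optimality of averaging, and the exact worst-case bias of GD are new.

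Several of our tools are borrowed. The interpolation conditions are those of Taylor, Hendrickx and Glineur \cite{THG}, which Drori and Taylor \cite{DT} used for exact lower bounds without noise. The comparison of two indistinguishable instances is Le Cam's two-point method. Lemma~\ref{lem:avg} is a smooth, strongly convex relative of the transportation formula for $\varepsilon$-subgradients \cite{BSS}. The fact that a rate on quadratics forces a transfer function to omit a slit comes from gain margin theory \cite{KT} and was applied to optimization in \cite{UPS}.

\subsection{Preliminaries and Notation}
Fix $0<\mu<L$. The class $\Sml(\R^d)$ consists of the $\mu$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. We write $x^*$ and $f^*$ for the minimizer and minimum of $f$, and $e_1$ for the first basis vector. We set
\[
\ell\triangleq L-\mu,\qquad \vartheta\triangleq1-\frac1{\sqrt\kappa},\qquad \vartheta'\triangleq\frac1\mu-\frac1L .
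\]
To a triple $(x,g,\phi)\in\R^d\times\R^d\times\R$ we attach
\begin{equation}\label{eq:uqh}
u=g-\mu x,\qquad q=x-\frac u\ell=\frac{Lx-g}{\ell},\qquad h=\phi-\frac\mu2\|x\|^2-\frac{\|u\|^2}{2\ell}.
\end{equation}
The next lemma is proved in \cite{THG} for finite families. We need infinite families, so Appendix~\ref{app:interp} includes the short proof.

\begin{lemma}\label{lem:interp}
For a nonempty family of triples $(x_i,g_i,\phi_i)$, there is $f\in\Sml(\R^d)$ with $f(x_i)=\phi_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if
\begin{equation}\label{eq:interp}
h_i\ge h_j+\ip{u_j}{q_i-q_j}\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

Given $f$ and a center $c\in\R^d$, let $h_f(y;c)$ and $\gamma_f(y;c)$ be the values of $h$ and $\ip uq$ for the triple $(y-c,\nabla f(y),f(y))$. Thus
\begin{equation}\label{eq:slack}
\gamma_f(y;c)=\frac1\ell\big\langle\nabla f(y)-\mu(y-c),\ L(y-c)-\nabla f(y)\big\rangle .
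\end{equation}
We call $\gamma_f$ the \emph{slack}, because $\gamma_f(y;x^*)\ge0$ is the sector inequality used in the matrix inequalities of \cite{AFGO,LRP}. It is a concave function of $c$.

\section{Optimization Algorithms with Output Rules}
Following \cite{AFGO,LRP}, we write a method as
\begin{equation}\label{eq:method}
\xi_{k+1}=A\xi_k+B(\nabla f(y_k)+w_k),\qquad y_k=C\xi_k .
\end{equation}
The matrices $A\in\R^{m\times m}$, $B\in\R^{m\times1}$ and $C\in\R^{1\times m}$ act on each of the $d$ coordinates separately, and the memory $m$ is arbitrary. We call \eqref{eq:method} a \emph{linear method} if there is $\iota\in\R^m$ with $A\iota=\iota$ and $C\iota=1$, and if its rate on quadratics,
\[
\rho\triangleq\max_{\lambda\in[\mu,L]}\ \text{spectral radius of }(A+\lambda BC),
\]
is less than one. The equilibrium is $\xi^*=\iota\otimes x^*$, and the method \emph{starts at rest} at $x_0$ if $\xi_0=\iota\otimes x_0$. GD is the case $(A,B,C)=(1,-\alpha,1)$. AG has state $(x_k,x_{k-1})$ and reads
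\begin{equation}\label{eq:AG}
y_k=(1+\beta)x_k-\beta x_{k-1},\qquad x_{k+1}=y_k-\alpha(\nabla f(y_k)+w_k).
\end{equation}

\begin{asmp}\label{asmp}
The coordinates of $w_0,w_1,\dots$ are i.i.d., with a law that does not depend on $d$ and has mean zero and variance $\sigma^2\in(0,\infty)$.
\end{asmp}

This assumption is in force throughout. It is a special case of the noise model of \cite{AFGO}. The law is arbitrary but fixed, so our lower bounds apply in particular to Gaussian noise.

An \emph{output rule} computes a point $\hat x_N$, measurably and possibly at random, from
\[
\xi_0\quad\text{and}\quad\big(y_k,\ f(y_k),\ \nabla f(y_k),\ w_k\big)_{k<N}.
\]
It may depend on the method, the noise law, $\mu$, $L$, $d$ and $N$. Examples are the last iterate, a weighted average, the best query, and the minimizer of a model fitted to the data. The plain average $\bar y_N\triangleq\frac1N\sum_{k<N}y_k$ uses only the queries.

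For $D>0$, let $\I_D$ be the set of instances $(d,f,\xi_0)$ with $f\in\Sml(\R^d)$ and $\|\xi_0-\xi^*\|^2\le D\sigma^2d$. Define
\[
\J_N^{\rm opt}(D)\triangleq\inf_{\text{rules}}\ \sup_{\I_D}\frac{\E[f(\hat x_N)-f^*]}{\sigma^2d},\qquad
\J_N^{\rm avg}(D)\triangleq\sup_{\I_D}\frac{\E[f(\bar y_N)-f^*]}{\sigma^2d}.
\]
Suppose some rule satisfies $\E[f(\hat x_N)-f^*]\le\varepsilon_N\|\xi_0-\xi^*\|^2+\sigma^2R$, where $\varepsilon_N\to0$, and neither $\varepsilon_N$ nor $R/d$ depends on the instance. The bounds \eqref{eq:source} are of this kind. Then $R/d\ge\limsup_N\J_N^{\rm opt}(D)$ for every $D$, so lower bounds on $\J^{\rm opt}_N$ limit all such guarantees.

\section{Quadratic Functions with a Hidden Minimizer}
\subsection{Performance metrics on quadratics}
Let $F_\lambda(x)=\frac\lambda2\|x\|^2$ with $\lambda\in[\mu,L]$. A linear method started at rest at $x_0$ produces
\begin{equation}\label{eq:lin}
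y_k=p_kx_0-\sum_{j=1}^kG_jw_{k-j},\qquad p_k=C(A+\lambda BC)^k\iota,\quad G_j=-C(A+\lambda BC)^{j-1}B .
\end{equation}
The limiting variance of each coordinate is $\sigma^2H_\lambda^2$, where $H_\lambda^2\triangleq\sum_jG_j^2$ is the squared $H_2$ norm. By Young's inequality, the average of $n$ consecutive queries has variance at most $\sigma^2(\sum_j|G_j|)^2/n$ per coordinate. This is why averaging removes the trade-off on quadratics.

With $\psi(\lambda)\triangleq(\lambda-\mu)(L-\lambda)/\ell$, we have
\begin{equation}\label{eq:quadslack}
\gamma_{F_\lambda}(y;0)=2h_{F_\lambda}(y;0)=\psi(\lambda)\|y\|^2 .
\end{equation}
The limiting mean slack, in units of $\sigma^2d$, and its largest value are therefore
\[
\Gamma_\lambda\triangleq\psi(\lambda)H_\lambda^2,\qquad \Gamma_Q\triangleq\max_{\lambda\in[\mu,L]}\Gamma_\lambda .
\]

\subsection{Hiding the minimizer}
If all queries have slack about $s$ around a common center, and similar values of $h$, then they leave the minimizer undetermined. We state this for a general function $F$, since Section~\ref{sec:general} needs that case.

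\begin{lemma}\label{lem:hide}
There is a constant $\Lambda=\Lambda(\mu,L)$ with the following property. Let $F\in\Sml(\R^d)$, $c\in\R^d$, $s>0$ and $a\in\R$. Put
\[
\omega(y)=\Lambda\sqrt s\,\big(|\ip{e_1}{y-c}|+|\ip{e_1}{\nabla F(y)}|\big),
\]
and let $\Y$ be the set of points $y$ with
\begin{equation}\label{eq:Y}
h_F(y;c)-\omega(y)\ge a+s,\qquad h_F(y;c)-\gamma_F(y;c)+\omega(y)\le a .
\end{equation}
Then there are $f_+,f_-\in\Sml(\R^d)$ whose values and gradients agree with those of $F$ on $\Y$, whose minimizers lie within distance $\sqrt{s/\mu}$ of $c$, and which satisfy
\begin{equation}\label{eq:pair}
\tfrac12\sum_\pm\big(f_\pm(x)-f_\pm^*\big)\ge\vartheta s\qquad\text{for all }x\in\R^d.
\end{equation}
There is also such a pair with $\frac12\sum_\pm\|x-x_\pm^*\|^2\ge\vartheta's$ in place of \eqref{eq:pair}.
\end{lemma}

\begin{proof}
Translate so that $c=0$. Let $v=\pm e_1$, $\tau=s/\sqrt\kappa$ and $b=\sqrt{\ell\tau/(\mu L)}$. To the triples $(y,\nabla F(y),F(y))$ with $y\in\Y$, add two triples labelled $o$ and $*$:
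\[
o:\ \big(0,\ \sqrt{\mu L}\,bv,\ a+s-\tau/2\big),\qquad *:\ \big(-bv,\ 0,\ a+\tau/2\big).
\]
By \eqref{eq:uqh},
\begin{align*}
u_o&=\sqrt{\mu L}\,bv,& q_o&=-\sqrt{\mu L}\,bv/\ell,& h_o&=a+s-\tau,\\
u_*&=\mu bv,& q_*&=-Lbv/\ell,& h_*&=a .
\end{align*}
Hence $\ip{u_o}{q_o}=\ip{u_*}{q_*}=-\tau$, $\ip{u_o}{q_*}=-s$ and $\ip{u_*}{q_o}=-\tau/\sqrt\kappa$.

We check \eqref{eq:interp}. It holds between two points of $\Y$ because $F\in\Sml(\R^d)$. For $(i,j)=(*,o)$ it is an equality, and for $(i,j)=(o,*)$ it reads $\vartheta s\ge\vartheta\tau$.

Now let $i\in\{o,*\}$, and let $(u,q,h)$ come from a point $y\in\Y$. The vectors $u_i$ and $q_i$ are multiples of $e_1$ of length at most a constant times $\sqrt s$. So for a suitable $\Lambda(\mu,L)$, both $|\ip u{q_i}|$ and $|\ip{u_i}q|$ are at most $\omega(y)$. Since $a\le h_i\le a+s-\tau$, the conditions \eqref{eq:Y} give
\[
h+\ip u{q_i-q}\le a\le h_i,\qquad h_i+\ip{u_i}{q-q_i}\le a+s+\omega(y)\le h .
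\]

Lemma~\ref{lem:interp} now yields $f_\pm$. The minimizer is $-bv$, with $b^2\le s/\mu$, and $f_\pm(0)-f_\pm^*=s-\tau=\vartheta s$. By convexity, $f_\pm(x)\ge f_\pm(0)\pm\sqrt{\mu L}\,b\ip{e_1}x$. Averaging over the sign proves \eqref{eq:pair}.

For the second pair, take $\tau=s$ and add only the triple $*$. The same check applies. The minimizers are $\mp be_1$ with $b^2=\vartheta's$, and $\frac12\sum_\pm\|x\pm be_1\|^2\ge b^2$.
\end{proof}

We use the lemma as follows. Run the method on $F$, $f_+$ and $f_-$ with the same initial state and noise. If the first $N$ queries of the run on $F$ lie in $\Y$, then by induction the three runs give the same data to an output rule. Errors are nonnegative, so every rule satisfies
\begin{equation}\label{eq:lecam}
\max_\pm\E[f_\pm(\hat x_N)-f_\pm^*]\ \ge\ \vartheta s\ \mathbb P_F(y_0,\dots,y_{N-1}\in\Y).
\end{equation}
The second pair gives the same bound for squared distance, with $\vartheta'$ in place of $\vartheta$. For $F=F_\lambda$ we take $c=0$ and $a=-s/2$. Then \eqref{eq:quadslack} gives
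\begin{equation}\label{eq:Yquad}
\Y=\{y:\ \psi(\lambda)\|y\|^2\ge s+2\omega(y)\}.
\end{equation}

\begin{theorem}\label{thm:quad}
Consider a linear method and $\varepsilon\in(0,1)$. There is $D>0$ and, for each $d\ge2$, two instances $(d,f_\pm,\xi_0)\in\I_D$ with a common start at rest, such that the following holds. For each fixed $N$ and all sufficiently large $d$, every output rule satisfies
\[
\max_\pm\E[f_\pm(\hat x_N)-f_\pm^*]\ge(1-\varepsilon)\,\vartheta\,\Gamma_Q\,\sigma^2d .
\]
If the noise is sub-Gaussian, there is $\eta>0$ such that, for all large $d$, this holds for every $N\le e^{\eta d}$. The same statements hold for squared distance, with $\vartheta'$ in place of $\vartheta$.
\end{theorem}

\begin{proof}
We may assume $\Gamma_Q>0$, and it suffices to obtain the factor $(1-\varepsilon)^3$. Each $p_k$ in \eqref{eq:lin} is a polynomial in $\lambda$ that equals $1$ at $\lambda=0$, and $\Gamma_\lambda$ is continuous. We can therefore choose $\lambda\in(\mu,L)$ with $\Gamma_\lambda\ge(1-\varepsilon)\Gamma_Q$ and $p_k\ne0$ for all $k$.

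Choose $k_0$ with $\sum_{j\le k_0}G_j^2\ge(1-\varepsilon/4)H_\lambda^2$. Then choose $t$ with $p_k^2t^2\ge2\sigma^2H_\lambda^2$ for all $k<k_0$. Start at rest at $x_0=t(0,1,\dots,1)$. By \eqref{eq:lin}, the run on $F_\lambda$ satisfies
\[
\psi(\lambda)\,\E\|y_k\|^2\ge(1-\varepsilon/4)\,\Gamma_\lambda\sigma^2d\qquad\text{for all }k\ge0 .
\]

Apply Lemma~\ref{lem:hide} with $s=(1-\varepsilon)\Gamma_\lambda\sigma^2d$. The resulting instances lie in $\I_D$ for some $D$ independent of $d$. By \eqref{eq:Yquad}, we have $y_k\in\Y$ whenever
\[
\psi(\lambda)\|y_k\|^2\ge(1-\varepsilon/2)\Gamma_\lambda\sigma^2d\qquad\text{and}\qquad 2\omega(y_k)\le(\varepsilon/2)\Gamma_\lambda\sigma^2d .
\]
The second condition asks that the first coordinate of $y_k$ be at most a fixed multiple of $\sqrt d$ in absolute value. The other $d-1$ coordinates are i.i.d. So for fixed $k$, the law of large numbers shows that both conditions hold with probability tending to one. Inequality \eqref{eq:lecam} gives the first claim.

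If the noise is sub-Gaussian, the coordinates of $y_k$ are independent and have sub-Gaussian norms bounded uniformly in $k$ and $d$. By Bernstein's inequality and the sub-Gaussian tail bound \cite[Chapter 2]{Ver}, each condition fails with probability at most $2e^{-2\eta d}$, for some $\eta>0$ independent of $k$ and $d$. For $N\le e^{\eta d}$, the total failure probability is at most $4e^{-\eta d}$. This is below $\varepsilon$ for large $d$.
\end{proof}

\begin{rmk}
By a union bound, the proof also covers finitely many linear methods started at the same point, with arbitrarily coupled noise, and a rule that sees all the runs. One replaces $\Gamma_\lambda$ by its minimum over the methods. For GD, $H_\lambda^2=\alpha/(\lambda(2-\alpha\lambda))$ increases with $\alpha$. Hence Richardson--Romberg extrapolation obeys the lower bound of its smallest stepsize.
\end{rmk}

\subsection{Rate and robustness trade-off for arbitrary memory}
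Together with Theorem~\ref{thm:quad}, the next result proves \eqref{eq:introrate}.

\begin{theorem}\label{thm:rate}
If $\kappa\ge4$, every linear method with rate $\rho$ on quadratics satisfies
\[
\Gamma_Q\ge\Big(1-\frac4\kappa\Big)^2\frac{1-\rho}{8\mu}.
\]
\end{theorem}

\begin{proof}
Let $\chi_\lambda(z)=\det(zI-A-\lambda BC)$. It is affine in $\lambda$, because $BC$ has rank at most one. For $\lambda\in[\mu,L]$ it has no zero in $|z|>\rho$. Therefore $\Pi\triangleq\chi_L/\chi_\mu$ is analytic in $|z|>\rho$, with $\Pi(\infty)=1$.

In this region $\Pi$ takes no value in $(-\infty,0]$, since at such a point a convex combination of $\chi_\mu$ and $\chi_L$ would vanish. Also $\chi_0(1)=0$ because $A\iota=\iota$. So $\chi_\lambda(1)$ is proportional to $\lambda$, and $\Pi(1)=\kappa$. In particular $\chi_L\ne\chi_\mu$, which forces $\rho>0$.

The principal square root $P(\zeta)=\sqrt{\Pi(\rho/\zeta)}$ is analytic with positive real part in the unit disc, and it is real on $(0,1)$. Put $r=2-\rho$. Harnack's inequality between the points $\rho/r$ and $\rho$ gives
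\[
\sqrt{\frac{\kappa}{\Pi(r)}}=\frac{P(\rho)}{P(\rho/r)}\le\frac{1+\rho}{1-\rho}\cdot\frac{r-\rho}{r+\rho}=1+\rho .
\]
Thus $\Pi(r)\ge\kappa/4\ge1$.

Let $\hat G_\lambda(z)=\sum_{j\ge1}G_jz^{-j}=-C(zI-A-\lambda BC)^{-1}B$. The matrix determinant lemma gives $\chi_L-\chi_\mu=\ell\chi_\lambda\hat G_\lambda$. Since $\ell\chi_\lambda=(L-\lambda)\chi_\mu+(\lambda-\mu)\chi_L$, we obtain
\[
\hat G_\lambda=\frac{\Pi-1}{(L-\lambda)+(\lambda-\mu)\Pi}.
\]
Choose $\lambda\in(\mu,L)$ with $L-\lambda=(\lambda-\mu)\Pi(r)$. By Cauchy--Schwarz, $H_\lambda^2\ge(r^2-1)\hat G_\lambda(r)^2$. Therefore
\[
\Gamma_\lambda\ge\frac{r^2-1}{4\ell}\cdot\frac{(\Pi(r)-1)^2}{\Pi(r)}\ge\frac{2(1-\rho)}{4L}\cdot\frac\kappa4\Big(1-\frac4\kappa\Big)^2,
\]
where we used that $(x-1)^2/x$ increases on $[1,\infty)$.
\end{proof}

\section{Strongly Convex Functions}\label{sec:general}
We call a linear method \emph{stable} if there are $K$ and $\theta<1$ such that, without noise,
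\[
\|\xi_k-\xi^*\|\le K\theta^k\|\xi_0-\xi^*\|\qquad\text{for all }k,\ d,\ f\in\Sml(\R^d)\text{ and }\xi_0 .
\]
GD with $\alpha\in(0,2/L)$ is stable, and so is AG with the tuning of Section~\ref{sec:AG}. Both facts follow from \cite[Corollaries 4.4 and 4.9]{AFGO} with $\sigma=0$. We write
\[
g_k=\nabla f(y_k),\qquad \bar g_N=\frac1N\sum_{k<N}g_k,\qquad \bar\gamma_N=\frac1N\sum_{k<N}\gamma_f(y_k;\bar y_N).
\]
In this section, constants in $O(\cdot)$ may depend on the method, $\mu$, $L$ and $D$, but not on the instance or on $N$. The following routine estimates are proved in Appendix~\ref{app:mom}.

\begin{lemma}\label{lem:mom}
For a stable method there are $K_1$ and $\theta_1<1$, depending only on the method, $\mu$ and $L$, such that
\[
\E\|\xi_k-\xi^*\|^2\le K_1\big(\theta_1^k\|\xi_0-\xi^*\|^2+\sigma^2d\big).
\]
Moreover, $\E\|\bar g_N\|^2=O(\sigma^2d/N)$ on $\I_D$.
\end{lemma}

\subsection{Robustness of the best output rule}
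Define the worst-case slack of a stable method by
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\sup_{D>0}\ \limsup_{N\to\infty}\ \sup_{\I_D}\frac{\E\bar\gamma_N}{\sigma^2d}.
\end{equation}
It is finite by Lemma~\ref{lem:mom}. On $F_\lambda$ we have $\bar y_N\to0$ in mean square, so $\Gamma\ge\Gamma_Q\ge0$. We first show that the slack bounds the error of the average, with the same constants as in Lemma~\ref{lem:hide}.

\begin{lemma}\label{lem:avg}
Let $f\in\Sml(\R^d)$ and let $y_0,\dots,y_{N-1}$ be any points. With $r_N=2L\|\bar g_N\|\,\|\bar y_N-x^*\|/\ell$,
\[
f(\bar y_N)-f^*\le\vartheta(\bar\gamma_N+r_N),\qquad \|\bar y_N-x^*\|^2\le\vartheta'(\bar\gamma_N+r_N).
\]
\end{lemma}

\begin{proof}
Translate so that $\bar y_N=0$. Apply \eqref{eq:uqh} to the triples of $f$ at $y_k$, at $0$ and at $x^*$, labelled $k$, $o$ and $*$. The averages over $k$ of $u_k$, $q_k$ and $\ip{u_k}{q_k}$ are $\bar g_N$, $-\bar g_N/\ell$ and $\bar\gamma_N$. Let $\bar h$ be the average of $h_k$. Averaging \eqref{eq:interp} over $k$ gives, for $i\in\{o,*\}$,
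\[
h_*\ge\bar h+\ip{\bar g_N}{q_*}-\bar\gamma_N,\qquad \bar h\ge h_i-\ip{u_i}{q_i}-\ip{u_i}{\bar g_N}/\ell .
\]
Put $b=\|x^*\|$. Since $\|q_*\|=Lb/\ell$ and $\|u_i\|\le Lb$, adding the two inequalities yields
\begin{equation}\label{eq:avgkey}
h_i-\ip{u_i}{q_i}-h_*\le\bar\gamma_N+r_N .
\end{equation}
For $i=*$ the left side is $\mu Lb^2/\ell=b^2/\vartheta'$. This proves the second claim.

For $i=o$ the left side is
\[
X\triangleq f(0)-f^*+\tau,\qquad\text{where}\quad \tau=\frac{\|\nabla f(0)\|^2+\mu Lb^2}{2\ell}.
\]
Inequality \eqref{eq:interp} for the pair $(*,o)$, followed by the arithmetic--geometric mean inequality, gives
\[
X\le-\ip{u_o}{q_*}\le Lb\|\nabla f(0)\|/\ell\le\sqrt\kappa\,\tau .
\]
Hence $f(0)-f^*=X-\tau\le\vartheta X$, and \eqref{eq:avgkey} proves the first claim.
\end{proof}

\begin{theorem}\label{thm:main}
For every stable method there is $D_0$ such that, for all $D\ge D_0$,
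\[
\J_N^{\rm opt}(D)\ge\vartheta\Gamma\quad\text{for every }N,\qquad\text{and}\qquad
\lim_{N\to\infty}\J_N^{\rm opt}(D)=\lim_{N\to\infty}\J_N^{\rm avg}(D)=\vartheta\Gamma .
\]
The same holds for squared distance to $x^*$, with $\vartheta'$ in place of $\vartheta$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:mom} gives $\E r_N=O(\sigma^2d/\sqrt N)$. So Lemma~\ref{lem:avg} gives $\limsup_N\J_N^{\rm avg}(D)\le\vartheta\Gamma$. Since $\J_N^{\rm opt}\le\J_N^{\rm avg}$, it remains to prove $\J_T^{\rm opt}(D_0)\ge\vartheta\Gamma$ for each fixed horizon $T$.

We may assume $\Gamma>0$. Fix $0<s_0<s_1<\Gamma$ and put $\varepsilon=(s_1-s_0)/3$. We will take many copies of a run with large slack, each entered at an independent random time, so that their direct sum satisfies \eqref{eq:Y} for $T$ steps.

\emph{Step 1: a nearly stationary run.} By \eqref{eq:Gamma} there is $D$ such that, for arbitrarily large $N$, some instance $(n,F,\xi_0)\in\I_D$ has $\E\bar\gamma_N\ge s_1\sigma^2n$. Normalize it so that $F$ has minimizer $0$ and minimum $0$. Let $\mathcal F_k$ be generated by $w_0,\dots,w_{k-1}$, and put $c_k=\E[\bar y_N\mid\mathcal F_k]$. Let $J$ be uniform on $\{0,\dots,N-1\}$ and independent of the noise.

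The query $y_k$ is $\mathcal F_k$-measurable, and the slack is concave in the center. Jensen's inequality therefore gives
\[
\E\gamma_F(y_J;c_J)\ge\E\bar\gamma_N\ge s_1\sigma^2n .
\]

Let $\Phi$ denote either $h_F$ or $\gamma_F$. For a constant $K_2=K_2(\mu,L)$,
\begin{gather*}
|\Phi(y;c)|\le K_2(\|y\|^2+\|c\|^2),\\
|\Phi(y;c)-\Phi(y;c')|\le K_2\|c-c'\|\,(\|y\|+\|c\|+\|c'\|).
\end{gather*}
The increments of the martingale $(c_k)$ are orthogonal. So for $t\le T$,
\[
\E\|c_{J+t}-c_J\|^2\le\frac TN\,\E\|\bar y_N\|^2=O(T\sigma^2n/N).
\]
Consequently $\E\Phi(y_{J+t};c_J)$ differs from $\E\Phi(y_{J+t};c_{J+t})$ by $O(\sigma^2n\sqrt{T/N})$. The latter differs from $\E\Phi(y_J;c_J)$ by $O(T\sigma^2n/N)$, because the two averages share all but at most $2T$ terms.

Fix $N$ large, together with its instance, and define $H$ by $\E h_F(y_J;c_J)=H\sigma^2n$. Then for all $t\le T$,
\begin{equation}\label{eq:means}
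\big|\E h_F(y_{J+t};c_J)-H\sigma^2n\big|\le\tfrac\varepsilon4\sigma^2n,\qquad
\E\gamma_F(y_{J+t};c_J)\ge\big(s_1-\tfrac\varepsilon4\big)\sigma^2n .
\end{equation}
By Lemma~\ref{lem:mom}, a large $N$ also ensures $\E\|\xi_J\|^2+\E\|c_J\|^2\le K_3\sigma^2n$. Here $K_3$ depends only on the method, $\mu$ and $L$, because the initial state contributes $O(\sigma^2n/N)$.

\emph{Step 2: a direct sum.} The shifted noise $(w_{J+t})_{t\ge0}$ satisfies Assumption~\ref{asmp} and is independent of $(\xi_J,c_J)$. Take $M$ independent copies of the whole construction and put $d=Mn$. Let $\mathbf F\in\Sml(\R^d)$ be the direct sum of $M$ copies of $F$. Stack the copies of $\xi_J$, $c_J$ and $y_{J+t}$ into $\boldsymbol\xi$, $\mathbf c$ and $\mathbf y_t$. Then $(\mathbf y_t)$ is the run on $\mathbf F$ from $\boldsymbol\xi$, driven by noise independent of $(\boldsymbol\xi,\mathbf c)$.

Use Lemma~\ref{lem:hide} with center $\mathbf c$, $s=s_0\sigma^2d$ and $a=(H-s_0-\varepsilon)\sigma^2d$. Both $h_{\mathbf F}$ and $\gamma_{\mathbf F}$ are sums over the copies, while the law of $\omega(\mathbf y_t)/\sqrt d$ does not depend on $M$. By \eqref{eq:means} and the law of large numbers, the following hold for all $t\le T$, with probability tending to one as $M\to\infty$:
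\begin{gather*}
|h_{\mathbf F}(\mathbf y_t;\mathbf c)-H\sigma^2d|\le\tfrac\varepsilon2\sigma^2d,\qquad
\gamma_{\mathbf F}(\mathbf y_t;\mathbf c)\ge\big(s_1-\tfrac\varepsilon2\big)\sigma^2d,\\
\omega(\mathbf y_t)\le\tfrac\varepsilon2\sigma^2d,\qquad \|\boldsymbol\xi\|^2+\|\mathbf c\|^2\le2K_3\sigma^2d .
\end{gather*}
Since $s_1=s_0+3\varepsilon$, the first three inequalities imply \eqref{eq:Y}.

By Fubini's theorem, for each $M$ we can fix a deterministic value of $(\boldsymbol\xi,\mathbf c)$ so that the conditional probability of this event still tends to one. The functions $f_\pm$ of Lemma~\ref{lem:hide} have minimizers within distance $\sqrt{\Gamma\sigma^2d/\mu}$ of $\mathbf c$. So $(d,f_\pm,\boldsymbol\xi)\in\I_{D_0}$ for some $D_0$ independent of $T$, $s_0$, $s_1$ and $M$.

Now \eqref{eq:lecam} gives $\J_T^{\rm opt}(D_0)\ge\vartheta s_0$, and we let $s_0\uparrow\Gamma$. For squared distance, use the second statements of Lemmas~\ref{lem:hide} and~\ref{lem:avg}.
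\end{proof}

We write $\J^{\rm opt}\triangleq\vartheta\Gamma$ for the common limit and evaluate it for GD and AG. Below, $[X]$ denotes $\frac1N\sum_{k<N}\E X_k$. The symbols $\simeq$ and $\lesssim$ denote equality and inequality up to an additive error $O(\sigma^2d/\sqrt N)$ on $\I_D$. By Lemma~\ref{lem:mom},
\begin{equation}\label{eq:recenter}
[\ip g{y-\bar y_N}]\simeq[\ip g{y-x^*}].
\end{equation}

\subsection{Gradient descent (GD) method}
\begin{theorem}\label{thm:GD}
For GD with $\alpha\in(0,2/L)$ and $\kappa_\alpha=\kappa(2-\alpha\mu)/(2-\alpha L)$,
\[
\Gamma=\Gamma_Q=\frac\alpha2\cdot\frac{\sqrt{\kappa_\alpha}-1}{\sqrt{\kappa_\alpha}+1}.
\]
\end{theorem}

\begin{proof}
Define $0<\varphi_\mu<\varphi_L<\pi/2$ by $\sin^2\varphi_\mu=\alpha\mu/2$ and $\sin^2\varphi_L=\alpha L/2$. Put $\varphi=\varphi_L-\varphi_\mu$. The identity $\sin^2\varphi_L+\sin^2\varphi_\mu=\sin^2\varphi+2\sin\varphi_L\sin\varphi_\mu\cos\varphi$ becomes
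\[
L+\mu=\frac2\alpha\sin^2\varphi+2\sqrt{\mu L}\cos\varphi .
\]
Hence, for all vectors $g$ and $x$,
\begin{equation}\label{eq:square}
\ip{g-\mu x}{Lx-g}=\sin^2\varphi\Big(\frac2\alpha\ip gx-\|g\|^2\Big)-\big\|g\cos\varphi-\sqrt{\mu L}\,x\big\|^2 .
\end{equation}
Expanding $\E\|y_{k+1}-x^*\|^2$ and telescoping gives
\begin{equation}\label{eq:balance}
\Big[\frac2\alpha\ip g{y-x^*}-\|g\|^2\Big]\simeq\sigma^2d .
\end{equation}
Apply \eqref{eq:square} with $g=g_k$ and $x=y_k-\bar y_N$, and drop the last term. By \eqref{eq:recenter} and \eqref{eq:balance}, we get $\Gamma\le\sin^2\varphi/\ell$.

Now let $\lambda=\sqrt{\mu L}/\cos\varphi$. Then $\lambda>\mu$. Also $\lambda<L$, because $\sin\varphi_L\cos\varphi-\sin\varphi_\mu=\cos\varphi_L\sin\varphi>0$. For $g=\lambda x$ the last term of \eqref{eq:square} vanishes, so $\ell\psi(\lambda)=\sin^2\varphi\cdot\lambda(2-\alpha\lambda)/\alpha$. Since $H_\lambda^2=\alpha/(\lambda(2-\alpha\lambda))$, this says $\Gamma_\lambda=\sin^2\varphi/\ell$. Thus $\Gamma=\Gamma_Q=\sin^2\varphi/\ell$.

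Finally, $\ell=\frac2\alpha\sin\varphi\,\sin(\varphi_L+\varphi_\mu)$. Therefore
\[
\frac{\sin^2\varphi}\ell=\frac\alpha2\cdot\frac{\tan\varphi_L-\tan\varphi_\mu}{\tan\varphi_L+\tan\varphi_\mu},
\]
and $\tan\varphi_L/\tan\varphi_\mu=\sqrt{\kappa_\alpha}$.
\end{proof}

For the average of GD, the order of the limits in $d$ and $N$ does not matter. This gives a statement about the stationary law itself.

\begin{corollary}\label{cor:bias}
Let $\bar x$ be the mean of the stationary law of GD with $\alpha\in(0,2/L)$, and let $\Gamma$ be as in Theorem~\ref{thm:GD}. With suprema over all $d$ and $f\in\Sml(\R^d)$,
\[
\sup\frac{\|\bar x-x^*\|^2}{\sigma^2d}=\vartheta'\Gamma,\qquad \sup\frac{f(\bar x)-f^*}{\sigma^2d}=\vartheta\Gamma .
\]
If $\alpha\le1/L$, the robustness $\J$ of the last iterate satisfies
\[
\Big(1-\frac3{\sqrt\kappa}\Big)\frac\alpha2\le\J^{\rm opt}\le\sup\frac{\J}{d}\le\frac\alpha2 .
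\]
\end{corollary}

\begin{proof}
The map $x\mapsto x-\alpha\nabla f(x)$ is a contraction with constant $\rho=\max\{|1-\alpha\mu|,|1-\alpha L|\}$. So there is a unique stationary law $\pi$, its second moment about $x^*$ is $O(\sigma^2d)$, and two runs with the same noise approach each other at rate $\rho$.

Comparison with a stationary run gives $\|\E\bar y_N-\bar x\|=O(\sigma\sqrt d/N)$ on $\I_D$. Replacing one $w_j$ by $w_j'$ moves $\bar y_N$ by at most $\alpha\|w_j-w_j'\|/(N(1-\rho))$. The Efron--Stein inequality then gives $\E\|\bar y_N-\bar x\|^2=O(\sigma^2d/N)$. Hence the expected errors of $\bar y_N$ and $\bar x$ differ by $O(\sigma^2d/\sqrt N)$, and Theorem~\ref{thm:main} gives the two equalities.

The same coupling shows that $\sigma^2\J=\E_\pi f-f^*$, which is at least $f(\bar x)-f^*$ by convexity. For $\alpha\le1/L$ we have the standard inequality
\[
f(x)-f^*\le\ip{\nabla f(x)}{x-x^*}-\frac\alpha2\|\nabla f(x)\|^2 .
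\]
By stationarity, the right side has mean $\alpha\sigma^2d/2$ under $\pi$. The leftmost bound follows from $\kappa_\alpha\ge\kappa$ and $(1-t)^2/(1+t)\ge1-3t$, with $t=\kappa^{-1/2}$.
\end{proof}

The worst-case bias thus has order $\sqrt\alpha$. This is consistent with the $O(\alpha)$ bias of \cite{DDB}, whose constant depends on higher derivatives of a fixed function.

The lower bound also extends to variable stepsizes.

\begin{proposition}\label{prop:schedule}
Run GD with deterministic stepsizes $\alpha_0,\dots,\alpha_{N-1}\ge\underline\alpha>0$. For every $\varepsilon\in(0,1)$ and all large $d$, there are $f_\pm\in\Sml(\R^d)$ and a common starting point such that every output rule satisfies
\[
\max_\pm\E[f_\pm(\hat x_N)-f_\pm^*]\ge(1-\varepsilon)\,\vartheta\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\cdot\frac{\underline\alpha\,\sigma^2d}2 .
\]
\end{proposition}

\begin{proof}
Let $\lambda=\sqrt{\mu L}$ and $V=\underline\alpha\sigma^2/(2\lambda)$. Run the method on $F_\lambda$ from $\sqrt V(0,1,\dots,1)$. Each coordinate of $y_k$ other than the first has second moment $V_k\ge V$. Indeed $V_0=V$, and inductively
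\[
V_{k+1}=(1-\alpha_k\lambda)^2V_k+\alpha_k^2\sigma^2\ge V+\alpha_k(\alpha_k-\underline\alpha)\sigma^2\ge V .
\]
Take $s=(1-\varepsilon/2)\psi(\lambda)Vd$. By the law of large numbers, all $N$ queries lie in the set \eqref{eq:Yquad} with probability tending to one. The derivation of \eqref{eq:lecam} did not use constant parameters, and $\psi(\lambda)/\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\end{proof}

In particular, with the Polyak--Ruppert stepsizes $\alpha_k\propto(k+1)^{-p}$, $0<p<1$, no output rule has error $O(\sigma^2d/N)$ uniformly over $d$ and $\Sml(\R^d)$.

\subsection{Accelerated gradient (AG) method}\label{sec:AG}
We use the tuning of \cite[Corollary 4.9]{AFGO}: $\alpha\in(0,1/L]$ and $\beta=(1-\delta)/(1+\delta)$, where $\delta=\sqrt{\alpha\mu}$. For $\lambda\in[\mu,L]$, both eigenvalues of $A+\lambda BC$ then have modulus $\sqrt{\beta(1-\alpha\lambda)}$. Hence $\rho=1-\delta$, and
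\[
\frac\alpha{4\delta}=\frac{\sqrt\alpha}{4\sqrt\mu}=\frac{1-\rho}{4\mu}.
\]

\begin{theorem}\label{thm:AG}
For AG with this tuning,
\[
\big(1-4\kappa^{-1/4}\big)\frac{\sqrt\alpha}{4\sqrt\mu}\ \le\ \vartheta\Gamma_Q\ \le\ \J^{\rm opt}\ \le\ (1+\alpha L)\frac{\sqrt\alpha}{4\sqrt\mu}=\frac{R_{AG}}{2d}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $\Delta_k=x_k-x_{k-1}$ and $z_k=y_k+\frac{\beta^2}{1-\beta}\Delta_k$. By \eqref{eq:AG}, $z_{k+1}=z_k-\frac\alpha{1-\beta}(g_k+w_k)$. Telescoping $\E\|z_k-x^*\|^2$ gives
\begin{equation}\label{eq:AG1}
[\ip g{y-x^*}]+\frac{\beta^2}{1-\beta}[\ip g\Delta]\simeq\frac{\alpha}{2(1-\beta)}\big([\|g\|^2]+\sigma^2d\big).
\end{equation}
Convexity gives $f(y_k)\le f(x_k)+\beta\ip{g_k}{\Delta_k}$. Smoothness and $\alpha L\le1$ give
\[
\E f(x_{k+1})\le\E f(y_k)-\frac\alpha2\E\|g_k\|^2+\frac{\alpha^2L}2\sigma^2d .
\]
Adding these and telescoping, we get $\frac\alpha2\big([\|g\|^2]-\alpha L\sigma^2d\big)\lesssim\beta[\ip g\Delta]$. Substitution in \eqref{eq:AG1} yields
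\begin{equation}\label{eq:AG2}
[\ip g{y-x^*}]-\frac\alpha2[\|g\|^2]\lesssim\frac{\alpha(1+\alpha\beta L)}{2(1-\beta)}\,\sigma^2d .
\end{equation}

In the notation \eqref{eq:uqh}, Cauchy--Schwarz gives $\|g\|^2=\|\mu x+u\|^2\le L(\mu\|x\|^2+\|u\|^2/\ell)$. Therefore
\[
\ip uq=\ip gx-\mu\|x\|^2-\frac{\|u\|^2}\ell\le\ip gx-\frac{\|g\|^2}L .
\]
Take $x=y_k-\bar y_N$ and $g=g_k$, and use \eqref{eq:recenter}, \eqref{eq:AG2} and $1/L\ge\alpha/2$. We obtain
\[
\Gamma\le\frac{\alpha(1+\alpha\beta L)}{2(1-\beta)}\le(1+\delta)(1+\alpha L)\frac\alpha{4\delta}.
\]
Since $\delta\le\kappa^{-1/2}$, we have $\vartheta(1+\delta)\le1$, which proves the upper bound.

\emph{Lower bound.} Let $\lambda=\mu\kappa^{1/4}$ and $r=1-\alpha\lambda\in[0,1]$. By \cite[Proposition 3.7]{AFGO}, the limiting variance of a coordinate of $x_k$ on $F_\lambda$ is $\sigma^2$ times
\[
\frac{\alpha(1+\beta r)}{\lambda(1-\beta r)(1+r+2\beta r)}\ \ge\ \frac\alpha{2\lambda(1-\beta r)}\ \ge\ \frac\alpha{2\lambda(2\delta+\alpha\lambda)}.
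\]
By the triangle inequality in $L^2$, the limiting variance of $y_k=(1+\beta)x_k-\beta x_{k-1}$ is at least as large. Also $\alpha\lambda=\delta^2\kappa^{1/4}\le\delta\kappa^{-1/4}$. Hence
\[
\vartheta\Gamma_\lambda\ge\frac{(1-\kappa^{-1/2})(1-\kappa^{-1/4})(1-\kappa^{-3/4})}{1+\kappa^{-1/4}/2}\cdot\frac\alpha{4\delta}\ge\big(1-4\kappa^{-1/4}\big)\frac\alpha{4\delta}.\qedhere
\]
\end{proof}

\subsection{Bounding the rate and robustness trade-off curve}
\begin{corollary}
Let $\kappa\ge4$ and $\rho_0\in[1-\kappa^{-1/2},1)$. The infimum of $\J^{\rm opt}$ over all stable methods with rate at most $\rho_0$ on quadratics lies between
\[
\vartheta\Big(1-\frac4\kappa\Big)^2\frac{1-\rho_0}{8\mu}\qquad\text{and}\qquad\big(1+\kappa(1-\rho_0)^2\big)\frac{1-\rho_0}{4\mu}.
\]
\end{corollary}

\begin{proof}
The lower bound follows from $\Gamma\ge\Gamma_Q$ and Theorem~\ref{thm:rate}. The upper bound is Theorem~\ref{thm:AG} with $\alpha=(1-\rho_0)^2/\mu\le1/L$.
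\end{proof}

As $\kappa\to\infty$, the two bounds differ by a factor of at most $4+o(1)$. The factor tends to $2$ if also $\kappa(1-\rho_0)^2\to0$.

\section{Conclusion}
For linear constant-parameter methods and guarantees that are uniform in the dimension, the trade-off of \cite{AFGO} cannot be removed by adding memory or by processing the run. For every stable method, the best achievable error is $\vartheta\Gamma$ in function value and $\vartheta'\Gamma$ in squared distance, and plain averaging attains both. A lower floor requires different queries, as in the multistage method of \cite{AFGO2}.

Two constants remain undetermined. We have not computed $\Gamma$ exactly for AG, and our bounds leave a gap of about $1+\alpha L$ for large $\kappa$. We have also located the optimal trade-off curve only up to the factor stated above. Our lower bounds for arbitrary output rules make no claim about the limit $N\to\infty$ in a fixed dimension, where the run may eventually enter the hidden region.

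\begin{thebibliography}{99}
\bibitem{AFGO} N.~S. Aybat, A.~Fallah, M.~G\"urb\"uzbalaban and A.~Ozdaglar. Robust accelerated gradient methods for smooth strongly convex functions. \emph{SIAM J. Optim.}, 30, 2020. Statement numbers refer to arXiv:1805.10579.
\bibitem{AFGO2} N.~S. Aybat, A.~Fallah, M.~G\"urb\"uzbalaban and A.~Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. \emph{NeurIPS}, 2019.
\bibitem{BSS} R.~S. Burachik, C.~A. Sagastiz\'abal and B.~F. Svaiter. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}. Kluwer, 1999.
\bibitem{DDB} A.~Dieuleveut, A.~Durmus and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 48, 2020.
\bibitem{DT} Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity}, 68, 2022.
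\bibitem{GYM} M.~Glasgow, H.~Yuan and T.~Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. \emph{AISTATS}, 2022.
\bibitem{GS} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
\bibitem{KT} P.~Khargonekar and A.~Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. \emph{IEEE Trans. Automat. Control}, 30, 1985.
\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{MRJ1} H.~Mohammadi, M.~Razaviyayn and M.~R. Jovanovi\'c. Robustness of accelerated first-order algorithms for strongly convex optimization problems. arXiv:1905.11011, 2019.
\bibitem{MRJ2} H.~Mohammadi, M.~Razaviyayn and M.~R. Jovanovi\'c. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.
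\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem{Rup} D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
\bibitem{UPS} V.~Ugrinovskii, I.~R. Petersen and I.~Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. \emph{Automatica}, 155, 2023.
\bibitem{VSL} B.~Van Scoy and L.~Lessard. The speed--robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059, 2021.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
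\bibitem{Wu} W.~B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.
\bibitem{ZHCX} Y.~Zhang, D.~Huo, Y.~Chen and Q.~Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. \emph{ACM SIGMETRICS}, 2024.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}
If $f\in\Sml(\R^d)$, then $p=f-\frac\mu2\|\cdot\|^2$ is convex with $\ell$-Lipschitz gradient, and $\nabla p(x_i)=u_i$. Hence
\[
p(x_i)\ge p(x_j)+\ip{u_j}{x_i-x_j}+\frac{\|u_i-u_j\|^2}{2\ell}.
\]
Expanding the square turns this into \eqref{eq:interp}.

Conversely, assume \eqref{eq:interp} and put $\Psi(q)=\sup_j\{h_j+\ip{u_j}{q-q_j}\}$. This is a closed proper convex function with $\Psi(q_j)=h_j$ and $u_j\in\partial\Psi(q_j)$. Define
\[
f(x)=\frac\mu2\|x\|^2+\min_q\Big\{\Psi(q)+\frac\ell2\|x-q\|^2\Big\}.
\]
The second term is a Moreau envelope, so it is convex with $\ell$-Lipschitz gradient. Thus $f\in\Sml(\R^d)$. At $x=x_j$ the minimum is attained at $q_j$, because $\ell(x_j-q_j)=u_j\in\partial\Psi(q_j)$. Therefore $f(x_j)=\phi_j$ and $\nabla f(x_j)=\mu x_j+u_j=g_j$.\qed

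\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}
The noiseless update is Lipschitz in the state, with a constant independent of $d$ and $f$. Choose $T$ with $K\theta^T\le1/2$. Compare the noisy run with the noiseless run started from $\xi_k$. For $t\le T$ this gives
\[
\|\xi_{k+t}-\xi^*\|\le K\theta^t\|\xi_k-\xi^*\|+K'\sum_{j<t}\|w_{k+j}\|,
\]
where $K'$ depends only on the method, $\mu$ and $L$. Take $L^2$ norms, iterate the inequality with $t=T$, and apply it once more for the remaining steps. Squaring the result gives the first claim.

Since $1$ is an eigenvalue of $A$, there is a row vector $\nu\ne0$ with $\nu A=\nu$. We have $\nu B\ne0$, as otherwise $1$ would be an eigenvalue of $A+\lambda BC$, contrary to $\rho<1$. Multiplying \eqref{eq:method} by $\nu$ and summing over $k<N$ gives
\[
\bar g_N=\frac{\nu(\xi_N-\xi_0)}{N\,\nu B}-\frac1N\sum_{k<N}w_k .
\]
On $\I_D$, the first term has mean square $O(\sigma^2d/N^2)$ by the first claim. The second has mean square $\sigma^2d/N$.\qed

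\end{document}
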